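# Inclusion driven learning of Bayesian Networks from incomplete data, for every distribution

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian Networks; inclusion boundary; missing at random; Structural EM.

## Abstract

A hill-climber that examines the inclusion boundary of its current Bayesian Network is known to recover, from a large sample, the network to which the data are faithful. Under the weaker composition property it reaches an inclusion-optimal network. Both results assume complete records, and the second fails without composition.

This paper removes both assumptions. For every distribution of categorical variables and almost every missing-at-random mechanism, the local maxima of the penalized observed-data likelihood are asymptotically the inclusion-optimal networks and no others. There is no bound on the missing rate. Complete data inherit the guarantee if values are hidden at random in an arbitrarily small fraction of the records. We also show that exceptional mechanisms exist, and we prove versions of the result for Structural EM and for data missing completely at random.

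## 1 Introduction

A Bayesian Network $\mathbf D(G)$ is the family of distributions that factorize along an acyclic digraph (DAG) $G$. These families are partially ordered by inclusion, and the networks immediately above or below a given one form its *inclusion boundary*. A hill-climber moves from a network to a neighbor with a higher score until no such neighbor is left.

Castelo and Kočka (2002, Theorem 3.4) prove that a hill-climber whose neighborhoods contain the inclusion boundary finds the true network. They assume a penalized likelihood score and faithful data of unbounded length. Meek (1997) and Chickering (2002) obtain the corresponding result for greedy equivalence search. Chickering and Meek (2002) weaken faithfulness to the composition property. The search then ends in an *inclusion-optimal* network, one that is minimal among those containing the distribution. Later work varies the choice and order of the moves (Nielsen et al., 2003; Nazaret and Blei, 2024; Ejaz and Bareinboim, 2025) or lets the number of variables grow (Nandy et al., 2018).

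These results rest on one fact: with complete records, adding the arc $j\to i$ improves the fit exactly when $X_i$ and $X_j$ are dependent given the parents of $i$. This leads to two limitations.

1. Composition cannot be dropped. If three variables are dependent but pairwise independent, the search never leaves the empty graph.
2. The records must be complete. With missing values the likelihood no longer splits into one term per vertex, and the fact above is false.

The standard method for incomplete data is the Structural EM algorithm of Friedman (1997), whose guarantee is that the score never decreases. Balov (2013), Bodewes and Scutari (2021) and Liu and Constantinou (2022) obtain asymptotic guarantees by replacing the likelihood with scores computed from available or reweighted cases. Zhang et al. (2026) prove consistency of a search that uses the exact likelihood of a Gaussian latent variable model. We know of no theorem that excludes false local maxima of the observed-data likelihood on the inclusion boundary of categorical networks. One could escape such maxima by jumping to a complete DAG. The question is whether changes of a single arc suffice.

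We answer this question with three results.

- **Hill-climbing.** For *every* distribution and almost every missing-at-random mechanism, the hill-climber stops at an inclusion-optimal network (Theorem 3.1). This contains the theorems of Castelo and Kočka and of Chickering and Meek for penalized likelihoods. After a small randomization it also removes composition for complete data (Corollary 3.1). The word "almost" is necessary, even under faithfulness (Proposition 3.1).
- **Structural EM.** The same holds for Structural EM, from any initial structure and any positive initial parameters (Theorem 4.3). This covers every positive distribution of binary variables, and almost every distribution of any categorical network.
- **Missing completely at random.** These mechanisms form a null set and need a separate argument. We give one for variables with a common number of states (Theorem 5.1).

The main idea is that each independence encoded by $G$ gives a way of changing the mechanism that leaves the likelihood on $\mathbf D(G)$ untouched, but alters its slope towards a neighboring network. The change has the form of an elementary imset (Studený, 2005), confined to one configuration of the conditioning variables. A related idea is the random reweighting that Lantz et al. (2007) use to expose parity-like dependence.

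The next section fixes the notation and the score. Sections 3, 4 and 5 prove the three results in turn.

## 2 Preliminaries

### 2.1 Bayesian Networks and the inclusion order

Let $V=\{1,\dots,n\}$ index variables with finite state spaces $\mathcal X_i$, each of size at least two. For $S\subseteq V$ and $y\in\mathcal X_S=\prod_{i\in S}\mathcal X_i$, we write $Q(y)$ for the marginal probability of $y$ under $Q$. We abbreviate $S\cup\{i\}$ to $Si$. The distribution of the data is always $P$, and $P\ll Q$ means that $Q(x)>0$ whenever $P(x)>0$.

The compact set $\mathbf D(G)$ consists of the products $\prod_iQ(x_i\mid x_{pa(i)})$ of conditional probability tables, with zeros allowed. The tables have $k(G)$ free entries.

Whenever a DAG $G$ is under discussion, its vertices are numbered along a fixed topological order. An *absent arc* is a pair $j\to i$ with $j<i$ and $j\notin pa(i)$. Adding it gives a DAG $G_{ji}$. A distribution lies in $\mathbf D(G)$ if and only if each $X_i$ is independent of its other predecessors given its parents (Lauritzen et al., 1990).

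Chickering (2002) proved Meek's conjecture: $\mathbf D(H)\subseteq\mathbf D(G)$ if and only if $G$ can be obtained from $H$ by arc additions and covered arc reversals. Such reversals preserve the network and the value of $k$ (Chickering, 1995). Hence $k$ increases strictly along strict inclusions, and each $\mathbf D(G_{ji})$ lies in the inclusion boundary $\mathcal{IB}(G)$. A search satisfies the *inclusion boundary condition* if its neighborhood of every $\mathbf D(G)$ contains $\mathcal{IB}(G)$.

**Definition 2.1.** *Inclusion optimality.* The network $\mathbf D(G)$ is inclusion optimal if it contains $P$ and no network strictly included in it contains $P$.

The distribution $P$ is *faithful* to $G^*$ if its conditional independences are exactly the d-separations of $G^*$. In that case $\mathbf D(G^*)$ is the only inclusion-optimal network. Faithfulness implies *composition*: $I\perp\!\!\!\perp J\mid K$ and $I\perp\!\!\!\perp J'\mid K$ together give $I\perp\!\!\!\perp J\cup J'\mid K$.

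### 2.2 Missing at random

A *record* is a pair $(S,y)$, where $S$ is the set of observed variables and $y\in\mathcal X_S$. It is *complete* if $S=V$.

**Definition 2.2.** *Mechanism (after Rubin, 1976).* A missing-at-random mechanism is an array $g(S,y)\ge0$ such that, for all $x\in\mathcal X_V$,
$$\sum_{S\subseteq V}g(S,x_S)=1\qquad\text{and}\qquad g(V,x)>0.$$
A case $x$ is reported as $(S,x_S)$ with probability $g(S,x_S)$. The mechanism is *missing completely at random* (MCAR) if $g(S,y)$ does not depend on $y$.

The entries with $S\ne V$ serve as coordinates. In them the mechanisms form a convex set $\mathcal G$ with non-empty interior, whose origin represents complete data. "Null" and "almost every" refer to Lebesgue measure. A *direction* is a real array $\delta$ with $\sum_S\delta(S,x_S)=0$ for all $x$.

If the cases follow $Q$, the records follow $m_Q(S,y)=g(S,y)Q(y)$. Since $g(V,x)>0$, the distribution $m_Q$ determines $Q$. Up to a term free of $Q$, the expected log-likelihood is
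$$F_g(Q)=\sum_{S,y}g(S,y)P(y)\log Q(y),\tag{1}$$
where terms with a zero coefficient are omitted. It is finite exactly when $P\ll Q$. For such $Q$, formula (1) also defines $F_\delta(Q)$ for a direction $\delta$.

The difference $F_g(P)-F_g(Q)$ is the Kullback–Leibler divergence $\mathrm{KL}(m_P\|m_Q)$. So the *fit*
$$\varphi_g(G)=\max_{Q\in\mathbf D(G)}F_g(Q)$$
is at most $F_g(P)$, with equality if and only if $P\in\mathbf D(G)$.

### 2.3 The penalized score

Let $\hat m$ be the empirical distribution of $N$ independent records drawn from $m=m_P$. Put $\hat F(Q)=\sum_{S,y}\hat m(S,y)\log Q(y)$. The score is
$$\mathrm{PL}(G)=N\max_{Q\in\mathbf D(G)}\hat F(Q)-f(N)\,k(G),\qquad f(N)\to\infty,\quad f(N)/N\to0.$$
Computing it requires no knowledge of $g$. For complete data it is $N$ times the score of Castelo and Kočka, and $f(N)=\frac12\log N$ gives BIC. The condition $f(N)\to\infty$ serves to absorb sampling error.

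Let $E_N$ be the event that $\hat m\ll m$ and $N\sum(\hat m-m)^2/m\le\sqrt{f(N)}$. The mean of the left side is less than the number of possible records, so $\Pr(E_N)\to1$. On $E_N$ we have $\hat m-m=O(\rho_N)$, where $\rho_N=f(N)^{1/4}N^{-1/2}$. Implied constants may depend on $P$ and $g$.

**Lemma 2.1.** *For large $N$, on $E_N$, each of the following implies $\mathrm{PL}(H)>\mathrm{PL}(G)$:*

1. *$\varphi_g(H)>\varphi_g(G)$;*
2. *both networks contain $P$, and $k(H)<k(G)$.*

*Proof.* All the logarithms in (1) are non-positive, and $\hat m/m\to1$ on the support of $m$. Hence $(1+o(1))F_g\le\hat F\le(1-o(1))F_g$ uniformly in $Q$. It follows that $\mathrm{PL}(G)/N\to\varphi_g(G)$, which settles the first case.

For every $Q$,
$$\hat F(Q)-\hat F(P)=\sum\hat m\log\frac{m_Q}{m}\le\mathrm{KL}(\hat m\|m)\le\sum\frac{(\hat m-m)^2}{m}\le\frac{\sqrt{f(N)}}N.$$
In the second case this gives $\mathrm{PL}(H)-\mathrm{PL}(G)\ge f(N)-\sqrt{f(N)}>0$. □

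## 3 The Inclusion Boundary under Incomplete Data

We first describe the slopes of $F_g$. Let $Q\in\mathbf D(G)$ with $P\ll Q$, and let $h$ be a function of $(x_i,x_{pa(i)})$. Multiply the table of $i$ by $e^{th}$ and renormalize its rows. This gives a curve $Q_t$, $t\in\mathbb R$, in $\mathbf D(G)$ with constant support. On that support,
$$u=\frac{d}{dt}\log Q_t\Big|_{t=0}=h-\mathrm E_Q[h\mid x_{pa(i)}].$$
We call $u$ a *tilt of $G$ at $i$*. The derivative of $F_g(Q_t)$ at $t=0$ is
$$L_g(Q,u)=\sum_{S,y}g(S,y)P(y)\,\mathrm E_Q[u\mid y].\tag{2}$$
This is linear in $u$ and in $g$, and we use it for directions as well. If $Q$ is positive, then $L_g(Q,u)=\sum_x\tilde P(x)u(x)$, where
$$\tilde P(x)=\sum_Sg(S,x_S)P(x_S)\frac{Q(x)}{Q(x_S)}\tag{3}$$
is the distribution obtained by filling in the missing values from $Q$.

**Definition 3.1.** *Stuck distribution.* A distribution $Q\in\mathbf D(G)$ with $P\ll Q$ is stuck in $G$ under $g$ if $L_g(Q,u)=0$ for all tilts $u$ of $G$ and of every $G_{ji}$.

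We now build the directions announced in the introduction. Take an absent arc $j\to i$, put $K=pa(i)\cup\{1,\dots,j-1\}$, and let $y\in\mathcal X_K$ have $P(y)>0$. For the triple $\tau=(i,j,y)$ define
$$\delta^\tau(S,x_S)=\begin{cases}+1&\text{if }x_K=y\text{ and }S\in\{K,\,Kij\},\\-1&\text{if }x_K=y\text{ and }S\in\{Ki,\,Kj\},\\0&\text{otherwise.}\end{cases}$$
This array is a direction. For $a\in\mathcal X_i$ and $b\in\mathcal X_j$, let $1_a$, $1_b$ and $1_y$ indicate $x_i=a$, $x_j=b$ and $x_K=y$. The function
$$u_{ab}=\big(1_a-Q(a\mid x_{pa(i)})\big)\,1_b$$
is a tilt of $G_{ji}$.

**Lemma 3.1.** *If $Q\in\mathbf D(G)$ and $P\ll Q$, then $F_{\delta^\tau}(Q)=0$ and*
$$L_{\delta^\tau}(Q,u_{ab})=z^\tau_{ab}(Q):=\mathrm E_P\Big[1_y\,\big(1_a-Q(a\mid y)\big)\big(1_b-Q(b\mid y)\big)\Big].\tag{4}$$

*Proof.* Under $Q$, given $y$, the variables $X_i$ and $X_j$ are independent and $X_i$ follows its table. Therefore
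$$F_{\delta^\tau}(Q)=\sum_{a,b}P(y,a,b)\log\frac{Q(y,a,b)\,Q(y)}{Q(y,a)\,Q(y,b)}=0.$$
The conditional means of $u_{ab}$ given $y$ and given $(y,x_j)$ vanish. Given $(y,x_i)$ the mean is $(1_a-Q(a\mid y))\,Q(b\mid y)$, and given $(y,x_i,x_j)$ it is $u_{ab}$ itself. Substituting in (2) gives (4). □

The next lemma shows that the quantities (4) detect every false stationary point. It takes over the role of composition.

**Lemma 3.2.** *Let $Q\in\mathbf D(G)$ with $P\ll Q$. Suppose that $L_g(Q,u)=0$ for all tilts $u$ of $G$, and that $z^\tau_{ab}(Q)=0$ for all $\tau,a,b$. Then $Q=P$.*

*Proof.* On the support of $Q$ put $r_S(x)=P(x_S)/Q(x_S)$. Since $P\ll Q$, we have $r_S=\mathrm E_Q[r_V\mid x_S]$. Expand (4) and divide by $Q(y,a,b)=Q(y)Q(a\mid y)Q(b\mid y)$. The result is
$$r_{Kij}-r_{Kj}=r_{Ki}-r_K.$$
This also holds where $P(x_K)=0$, because all four terms vanish there.

Fix $i$, and let $j$ run in increasing order through the predecessors of $i$ that are not its parents. The first set $K$ is $pa(i)$, each $Kj$ is the next $K$, and the last $Kj$ is $\{1,\dots,i-1\}$. Chaining the identities gives
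$$r_{\{1,\dots,i\}}-r_{\{1,\dots,i-1\}}=r_{pa(i)\cup\{i\}}-r_{pa(i)},$$
which is trivially true if there is no such $j$. The right side is a tilt of $G$ at $i$. Summing over $i$ shows that $r_V-1$ is a sum of tilts of $G$. Hence
$$0=L_g(Q,r_V-1)=\sum m_P\Big(\frac{m_P}{m_Q}-1\Big)=\sum\frac{(m_P-m_Q)^2}{m_Q},$$
with sums over the support of $m_Q$. So $m_P=m_Q$, and $P=Q$. □

For a DAG $G$ with $P\notin\mathbf D(G)$, let
$$B_G=\{g\in\mathcal G:\ \varphi_g(G_{ji})=\varphi_g(G)\text{ for every absent arc }j\to i\}.$$
Let $B(P)$ be the union of these finitely many sets.

**Lemma 3.3.** *For every $P$, the set $B(P)$ is null and closed in $\mathcal G$. If $P$ has the composition property, $B(P)$ does not contain the origin.*

*Proof.* We begin with closedness. Let the entries of $g$ and $g'$ differ by at most $\varepsilon$, and put $c=\min_xg(V,x)$. If $P\ll Q$, then
$$|F_{g'}(Q)-F_g(Q)|\le2^n\varepsilon\sum_xP(x)\,|\log Q(x)|\le\frac{2^n\varepsilon}{c}\,|F_g(Q)|.$$
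So every fit is continuous in $g$, and $B_G$ is closed.

Now let $g\in B_G$, and let $Q$ maximize $F_g$ on $\mathbf D(G)$. Then $Q$ also maximizes $F_g$ on every $\mathbf D(G_{ji})$, so it is stuck. Since $Q\ne P$, Lemma 3.2 provides $\tau=(i,j,y)$ and $a,b$ with $z^\tau_{ab}(Q)\ne0$.

Consider any mechanism $g'=g+s\delta^\tau$ with $s\ne0$. By Lemma 3.1, $F_{g'}=F_g$ on $\mathbf D(G)$, so $Q$ is still a maximizer there. The same lemma gives
$$L_{g'}(Q,u_{ab})=s\,z^\tau_{ab}(Q)\ne0.$$
Thus $\varphi_{g'}(G_{ji})>\varphi_{g'}(G)$, and $g'\notin B_G$.

It follows that $B_G=\bigcup_\tau B^\tau$, where $B^\tau$ consists of the points that are the only point of $B_G$ on their line parallel to $\delta^\tau$. Each $B^\tau$ is a Borel set, because $B_G\setminus B^\tau$ is the projection of the $\sigma$-compact set
$$\{(g,s):\ s\ne0,\ g\in B_G,\ g+s\delta^\tau\in B_G\}.$$
By Fubini's theorem each $B^\tau$ is null.

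At the origin, $\varphi_g(G_{ji})-\varphi_g(G)$ is the mutual information of $X_i$ and $X_j$ given $X_{pa(i)}$. If this vanishes for all absent arcs, composition gives $P\in\mathbf D(G)$. This last step is the argument of Chickering and Meek (2002). □

We can now state the main result.

**Theorem 3.1.** *Let $P$ be any distribution, and let the mechanism lie outside the closed null set $B(P)$. With probability tending to one, all of the following hold.*

1. *A network has no higher-scoring network in its inclusion boundary if and only if it is inclusion optimal.*
2. *Every hill-climber that satisfies the inclusion boundary condition stops at an inclusion-optimal network, whatever its starting point and its choice among improving moves.*
3. *If $P$ is faithful to $G^*$, that network is $\mathbf D(G^*)$, and it has the highest score of all networks.*

*If $P$ has the composition property, the hypothesis holds for complete data and for every mechanism with sufficiently small probabilities of missing values.*

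*Proof.* We work on $E_N$ with $N$ large and use Lemma 2.1.

If $P\notin\mathbf D(G)$, then $g\notin B_G$. So some $G_{ji}$ has a better fit, and hence a higher score.

Suppose that $\mathbf D(G)$ contains $P$ but is not inclusion optimal. Take a maximal network among those that contain $P$ and are strictly included in $\mathbf D(G)$. It lies in $\mathcal{IB}(G)$ and has fewer parameters, so it has a higher score.

If $\mathbf D(G)$ is inclusion optimal, the networks below it have a worse fit. Those above it contain $P$ and have more parameters. All of them score lower. This proves the first statement.

The second follows because there are finitely many networks. For the third, $\mathbf D(G^*)$ is the only local maximum, and so it is the global one. The final assertion is part of Lemma 3.3. □

The first statement cannot be improved by another consistent score. Any score that prefers networks containing $P$, and among these prefers fewer parameters, has all inclusion-optimal networks as local maxima on the inclusion boundary.

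Genericity is now asked of the mechanism and not of the unknown distribution, so the user can supply it. Suppose that the data are complete, or MCAR with probabilities $w(S)$. Fix $\eta\in(0,1)$ and proceed as follows.

1. Attach an independent uniform number $\xi(S,y)\in[0,1]$ to each possible incomplete record. It need only be drawn when first used.
2. For each complete record $x$ of the sample, choose a proper subset $S$ of $V$ uniformly. With probability $\eta\,\xi(S,x_S)$, hide the values outside $S$.

**Corollary 3.1.** *For every $P$, every MCAR mechanism and every $\eta\in(0,1)$, statements 1–3 of Theorem 3.1 hold for the modified sample with probability tending to one.*

*Proof.* Given $\xi$, the modified records are independent. Their mechanism is
$$g(S,y)=w(S)+\frac{w(V)\,\eta\,\xi(S,y)}{2^n-1}\qquad(S\ne V).$$
This random point has a density, so it almost surely avoids $B(P)$. Apply Theorem 3.1 and dominated convergence. □

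The exceptional set can be neither discarded nor chosen independently of $P$.

**Proposition 3.1.** *Let $n\ge3$. For every mechanism there is a positive $P$ such that the empty network does not contain $P$, yet with probability tending to one it scores higher than its whole inclusion boundary. For a suitable mechanism on three binary variables, $P$ can be taken faithful to a DAG.*

*Proof.* Let $Q$ be uniform, and regard (3) as a linear map $h\mapsto\tilde h$ on signed measures. It fixes $Q$ and preserves total mass. It is invertible, since for $h\ne0$
$$\sum_x\frac{h(x)\tilde h(x)}{Q(x)}=\sum_{S,y}g(S,y)\frac{h(y)^2}{Q(y)}>0.$$
Choose $h$ with $\tilde h(x)=\chi_1(x_1)\chi_2(x_2)\chi_3(x_3)$, where each $\chi_l$ is non-zero and sums to zero. For small $t>0$, $P=Q+th$ is a positive distribution different from $Q$, and all bivariate marginals of $\tilde P$ are uniform.

Let $G$ have at most one arc. Its tilts at $Q$ depend on at most two variables, so $L_g(Q,u)=0$ for all of them. Parametrize $\mathbf D(G)$ by the joint tables of its connected components. In these coordinates $F_g$ is concave, and the complete records make it strongly concave. Hence $\varphi_g(G)=F_g(Q)<F_g(P)$.

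On $E_N$ the function $\hat F$ is uniformly strongly concave, and its gradient at $Q$ is $O(\rho_N)$. One arc therefore raises $N\max\hat F$ by $O(N\rho_N^2)=O(\sqrt{f(N)})$, which is less than its penalty.

For the faithful example, let $40P(x)$ equal $10,2,7,3$ when $x\in\{0,1\}^3$ has $0,1,2,3$ ones. Let each variable be the only missing one with probability $1/4$ when the other two are $0$, and let nothing else be missing. Formula (3) gives $40\tilde P=7,3,7,3$, which has uniform bivariate marginals, so the argument above applies. The marginal table of any pair under $P$, and its two conditional tables, are proportional to
$$\begin{pmatrix}12&9\\9&10\end{pmatrix},\qquad\begin{pmatrix}10&2\\2&7\end{pmatrix},\qquad\begin{pmatrix}2&7\\7&3\end{pmatrix}.$$
None is singular, so $P$ is faithful to a complete DAG. □

## 4 Structural EM

The score PL requires a global maximization over the tables of each network, and this problem is in general not concave. Structural EM makes only local improvements of the tables. To analyze it we must exclude all false stuck distributions, and not only those that maximize the likelihood. In this section $P$ is positive, so stuck distributions are positive too.

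### 4.1 Clear mechanisms

**Definition 4.1.** *Clear mechanism.* A mechanism is clear for $P$ if no $Q\ne P$ is stuck in any DAG.

A clear mechanism lies outside $B(P)$, since maximizers are stuck when $g\in B_G$.

Being stuck is a finite system of rational equations in $(g,Q)$. We use the following standard fact (Bochnak et al., 1998, Chapters 2 and 9).

> **(S)** If the projection to $\mathbb R^p$ of a semialgebraic set $Z\subseteq\mathbb R^p\times\mathbb R^q$ is not null, then $Z$ contains the graph of an analytic semialgebraic map on a non-empty open subset of $\mathbb R^p$.

We also use that, along a smooth curve of positive distributions in $\mathbf D(G)$, the derivative of $\log Q$ is a sum of tilts of $G$.

For binary variables, only the records with a single missing value need generic probabilities.

**Theorem 4.1.** *Let $P$ be a positive distribution on $\{0,1\}^n$. Fix the entries $g(S,y)$ with $|S|\le n-2$ arbitrarily. Then almost every admissible choice of the entries with $|S|=n-1$ gives a clear mechanism.*

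*Proof.* A record with one missing value is an edge $e=\{x,x'\}$ of the cube. Orient each edge from coordinate value $0$ to $1$, say from $x'$ to $x$, and write $du(e)=u(x)-u(x')$. Let $\delta^e$ be the direction equal to $+1$ on this record and $-1$ on the complete records $x$ and $x'$. By (2),
$$L_{\delta^e}(Q,u)=\kappa_e\,du(e),\qquad\kappa_e=\frac{P(x')Q(x)-P(x)Q(x')}{Q(x)+Q(x')}.$$

Suppose that the theorem fails. By (S) there are a DAG $G$, a set $\Gamma$ of edges and a smooth map $g\mapsto Q(g)\ne P$ on an open set of choices, such that $Q(g)$ is stuck in $G$ and $\kappa_e\ne0$ exactly for $e\in\Gamma$. Fix a point of this open set. Let $T^+$ be the span of the tilts of $G$ and of all $G_{ji}$. Let $T'\subseteq T^+$ be the image of the differential of $g\mapsto\log Q(g)$.

*A dimension count.* Let $\delta$ lie in the kernel of this differential. Differentiating the equations of Definition 3.1 along $\delta$ gives $L_\delta(Q,u)=0$ for all $u\in T^+$. So the vectors $(\kappa_e\,du(e))_e$ are orthogonal to the kernel. Hence the space $\{1_\Gamma\,du:u\in T^+\}$ has dimension at most $\dim T'$.

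Off $\Gamma$, the ratio $Q(x)/Q(x')$ stays equal to $P(x)/P(x')$. Thus $dt=1_\Gamma\,dt$ for $t\in T'$. Moreover $t\mapsto dt$ is injective on $T'$, whose members have mean zero under $Q$. Comparing dimensions, we obtain:
$$\text{for every }u\in T^+\text{ there is }t\in T'\text{ with }dt=1_\Gamma\,du.\tag{5}$$

*The shape of $\Gamma$.* Write $\partial_i$ for the difference in coordinate $i$. We show by induction on $i$ that $1_\Gamma$ has a constant value $\epsilon_i$ on the edges in coordinate $i$. Apply (5) to $u_i=x_i-Q(X_i=1\mid x_{pa(i)})$. For $l>i$ we get $\partial_lt=0$. For $l<i$ we get $\partial_lt=\epsilon_l\,\partial_lu_i$, which does not depend on $x_i$. So $\partial_l\partial_it=0$ for all $l\ne i$, and $\partial_it=1_\Gamma$ is constant.

Next, for $j<i$, apply (5) to $u=u_ix_j\in T^+$. Since $\partial_i\partial_ju=1$, computing $\partial_i\partial_jt$ in both orders gives $\epsilon_i=\epsilon_j$. So $\Gamma$ is empty or contains every edge.

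If $\Gamma$ is empty, then $P/Q$ is constant and $Q=P$, a contradiction.

If $\Gamma$ contains every edge, (5) says that each $u_ix_j$ with $j<i$ is a sum of tilts of $G$. Tilts at different vertices are orthogonal under $Q$, being martingale differences. Hence $u_ix_j$ is a tilt of $G$ at $i$, which forces $j\in pa(i)$. So $G$ has no absent arcs, and Lemma 3.2 again gives $Q=P$. □

In particular, for positive binary distributions, Corollary 3.1 remains true if at most one value is hidden in each complete record.

For larger state spaces we use a mild arithmetic condition. Call $P$ *rationally independent* if the numbers $P(x)$ are linearly independent over $\mathbb Q$. Such a $P$ is positive. The condition holds for almost all tables of any DAG. Indeed, a non-trivial rational combination of the $P(x)$ is a polynomial in the tables, and it is non-zero because every network contains all point masses.

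**Lemma 4.1.** *Let $P$ be rationally independent. Let $\mathcal A$ be either $\mathcal G$ or the set of MCAR mechanisms, with its own Lebesgue measure. Suppose that some $Q\ne P$ is stuck in $G$ for a non-null set of $g\in\mathcal A$. Then there is a smooth choice $Q(g)$ of such distributions, on an open set $O\subseteq\mathcal A$, with the following property.*

*If $\delta$ is a direction parallel to $\mathcal A$, and $g\mapsto F_\delta(Q(g))$ has zero differential at $g_0\in O$, then $L_\delta(Q(g_0),u)=0$ for all tilts $u$ of $G$ and of every $G_{ji}$.*

*Proof.* Take an analytic semialgebraic choice from (S), and put $\psi(g)=F_g(Q(g))$. Since $Q(g)$ is stuck, the derivative of $\psi$ in a direction $\delta$ is $F_\delta(Q(g))$. The hypothesis on $\delta$ therefore says that it lies in the kernel of the Hessian of $\psi$ at $g_0$.

Shrink $O$ so that this Hessian has constant rank. The level sets of $\nabla\psi$ are then locally affine, as in Hartman and Nirenberg (1959). To see this, note that the image of $\nabla\psi$ is locally a manifold. At each point of a level set, the tangent space of that set is the kernel of the Hessian. By symmetry, this kernel is the orthogonal complement of the tangent space of the image, so it is constant along the level set.

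Hence $\nabla\psi(g_0+s\delta)$ is constant for small $s$. Write $Q_s=Q(g_0+s\delta)$, and evaluate the gradient on the MCAR direction that is $+1$ for $S=V$ and $-1$ for $S=\emptyset$. We find that $\sum_xP(x)\log Q_s(x)$ is constant.

The functions $s\mapsto Q_s(x)$ are analytic and algebraic, so they extend to meromorphic functions on one compact connected Riemann surface. There the differential $\sum_xP(x)\,dQ_s(x)/Q_s(x)$ vanishes. Its residue at any point is $\sum_xP(x)\nu_x$, where the integer $\nu_x$ is the order of $Q_s(x)$ at that point. By rational independence all $\nu_x$ vanish. The functions have no poles, so they are constant.

Thus $Q(g_0)$ is stuck under both $g_0$ and $g_0+s\delta$. Subtracting the two sets of equations proves the lemma. □

**Theorem 4.2.** *If $P$ is rationally independent, almost every mechanism is clear for $P$.*

*Proof.* Otherwise Lemma 4.1 applies to some $G$ with $\mathcal A=\mathcal G$. By Lemma 3.1 each $F_{\delta^\tau}(Q(g))$ is identically zero, so all $z^\tau_{ab}(Q(g))$ vanish. Lemma 3.2 gives $Q(g)=P$, a contradiction. □

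### 4.2 Consistency of the algorithm

A state of Structural EM is a network $\mathbf D(G)$ together with a positive $Q\in\mathbf D(G)$. The E-step completes the sample:
$$\hat P(x)=\sum_S\hat m(S,x_S)\frac{Q(x)}{Q(x_S)}.$$
For a DAG $H$, let $\hat P^H=\prod_i\hat P(x_i\mid x_{pa_H(i)})$. The *gain* of $H$ is
$$N\sum_x\hat P(x)\log\frac{\hat P^H(x)}{Q(x)}-f(N)\big(k(H)-k(G)\big).$$
The algorithm may move to $(\mathbf D(H),\hat P^H)$ for any $H$ with gain greater than $1$. It may stop only if neither $\mathbf D(G)$ nor a member of $\mathcal{IB}(G)$ has such a gain. Any positive constant could replace the tolerance $1$.

**Theorem 4.3.** *Let $P$ be positive and let the mechanism be clear. This holds for almost every mechanism if the variables are binary or $P$ is rationally independent. With probability tending to one, every run of Structural EM, from every initial state, stops at an inclusion-optimal network. If $P$ is faithful to $G^*$, it stops at $\mathbf D(G^*)$.*

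*Proof.* The claim about almost every mechanism is given by Theorems 4.1 and 4.2.

On $E_N$ with $N$ large, $\hat P(x)\ge\hat m(V,x)$ is bounded away from zero, uniformly in $Q$. So all states are positive. By Jensen's inequality, a move raises $N\hat F(Q)-f(N)k(G)$ by at least its gain (Friedman, 1997). This quantity is non-positive, so every run stops.

Suppose that, for infinitely many $N$, some sample in $E_N$ has a final state $(\mathbf D(G),Q_N)$ that is not inclusion optimal. Along a subsequence, $G$ is fixed and $Q_N\to Q$.

*The limit is $P$.* The gain of $G$ is $N$ times a weighted sum of divergences between the rows of the tables of $\hat P^G$ and $Q_N$. The weights are bounded below and the gain is at most $1$. By Pinsker's inequality,
$$\hat P(x_i\mid x_{pa(i)})-Q_N(x_i\mid x_{pa(i)})=O(N^{-1/2}).\tag{6}$$
So $Q$ is positive, and $\hat P$ tends to the distribution $\tilde P$ of (3).

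The gain of $G_{ji}$ is also at most $1$. Hence the mutual information of $X_i$ and $X_j$ given $X_{pa(i)}$ under $\hat P$ is $O(f(N)/N)$. In the limit,
$$\tilde P(x_i\mid x_{pa(i)})=Q(x_i\mid x_{pa(i)})\quad\text{for all }i,$$
and conditioning further on $x_j$ changes nothing for an absent arc $j\to i$. Thus $Q$ is stuck in $G$. Since the mechanism is clear, $Q=P$. In particular $P\in\mathbf D(G)$.

*The rate of convergence.* Use the free table entries as coordinates near $P$. By Pinsker's inequality, $F_g(P)-F_g$ is at least a positive multiple of the squared distance from $P$. So $F_g$ has zero gradient and a negative definite Hessian at $P$.

The first two derivatives of $\hat F-F_g$ are $O(\rho_N)$ near $P$. Hence $\hat F$ is uniformly strongly concave on a fixed ball around $P$, and its gradient at $P$ is $O(\rho_N)$. Its derivative along a tilt $u$ at $Q_N$ is $\sum_x\hat P(x)u(x)$, so by (6) its gradient at $Q_N$ is $O(N^{-1/2})$. It follows that $Q_N-P=O(\rho_N)$. The E-step is smooth in $(\hat m,Q)$ and returns $P$ at $(m,P)$, so also $\hat P-P=O(\rho_N)$.

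*A remaining move.* Since $\mathbf D(G)$ is not inclusion optimal, some $\mathbf D(H)\in\mathcal{IB}(G)$ contains $P$ and has $k(H)<k(G)$. Then
$$\sum\hat P\log\frac{\hat P^H}{Q_N}\ \ge\ \sum\hat P\log\frac{P}{Q_N}\ \ge\ -\mathrm{KL}(\hat P\|P)\ =\ -O(\rho_N^2).$$
The gain of $H$ is at least $f(N)-O(\sqrt{f(N)})$, which eventually exceeds $1$. So the state was not final. □

## 5 Data Missing Completely at Random

Corollary 3.1 handles MCAR data by modifying the sample. We now treat the unmodified sample. Some assumption on $P$ is then unavoidable. For an MCAR mechanism, the measure $h$ in Proposition 3.1 is a multiple of $\chi_1\chi_2\chi_3$, so a single distribution defeats all these mechanisms.

Assume that every variable has $d\ge2$ states. For distinct $i,j\notin A$ and $y\in\mathcal X_A$, let $C(y)$ be the matrix with entries
$$C_{ab}(y)=P(a,b\mid y)-P(a\mid y)P(b\mid y),\qquad a\in\mathcal X_i,\ b\in\mathcal X_j.$$
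The next lemma combines a construction of Geiger and Pearl (1990) with the polynomial argument of Meek (1995).

**Lemma 5.1.** *For almost all tables of a DAG $G^*$, the following holds. Whenever $i$ and $j$ are d-connected given $A$, the matrix $C(y)$ has rank $d-1$ for every $y$. In particular, $P$ is faithful to $G^*$.*

*Proof.* The rank is at most $d-1$, and the entries of $P(y)^2C(y)$ are polynomials in the tables. It suffices to find one choice of tables that attains this rank. Identify the states with $\mathbb Z_d$ so that $y=0$.

By Kočka et al. (2001, Lemma 3.1), $G^*$ contains an active path from $i$ to $j$ together with a directed path from each of its colliders to $A$. Each directed path may be trivial, meets $A$ only at its end, and meets the active path only at its start. The directed paths are pairwise disjoint.

Let the sources of this subgraph be independent and uniform. Let each of its other vertices be the sum of its parents in the subgraph, and set all remaining variables to $0$. Conditioning on $X_A=0$ forces consecutive sources along the active path to sum to zero. Then $X_i$ is uniform and $X_j=\pm X_i$, with a fixed sign. So $C(0)$ has rank $d-1$. □

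**Theorem 5.1.** *Let all variables have the same number of states. For almost all tables of any DAG $G^*$, almost every MCAR mechanism lies outside $B(P)$. A hill-climber that satisfies the inclusion boundary condition then finds $\mathbf D(G^*)$ with probability tending to one.*

*Proof.* We may assume that $P$ is rationally independent and satisfies Lemma 5.1. Suppose that $P\notin\mathbf D(G)$ and that $B_G$ contains a non-null set of MCAR mechanisms. Let $Q(g)$, $g\in O$, be given by Lemma 4.1.

By composition, there is an absent arc $j\to i$ with $X_i$ and $X_j$ dependent given $A=pa_G(i)$. So $i$ and $j$ are d-connected given $A$ in $G^*$.

Let $e_S$ be the indicator of the records with observed set $S$, and put $\delta=e_{Aij}-e_{Ai}-e_{Aj}+e_A$. As in Lemma 3.1, $F_\delta(Q(g))$ is identically zero. Apply Lemma 4.1 to the tilt $1_yu_{ab}$ of $G_{ji}$, where $y\in\mathcal X_A$. The computation of (4), with $A$ in place of $K$, shows that throughout $O$
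$$C_{ab}(y)=-\big(P(a\mid y)-Q(a\mid y)\big)\big(P(b\mid y)-Q(b\mid y)\big).\tag{7}$$
So $C(y)$ has rank at most one. For $d\ge3$ this contradicts Lemma 5.1.

Let $d=2$. Every entry of $C(y)$ is then non-zero, and so are both factors in (7). Hence the table of $i$ is determined by the marginal of $Q$ on $U=Aj$.

Put $\lambda_S=\sum_{x_S}P(x_S)\log Q(x_S)$. The numbers $(\lambda_S)_{S\subseteq U}$ leave only finitely many possibilities for that marginal. Indeed, once the marginals on the proper subsets of a non-empty $S$ are fixed, a binary table on $S$ varies along a line. The function $\lambda_S$ is strictly concave on this line, so it takes each value at most twice.

Choose $g_0\in O$ near which $g\mapsto(\lambda_S)_{S\subseteq U}$ has constant rank. On the connected local level set through $g_0$, the marginal on $U$ is constant. So are the table of $i$ and, with it, $\lambda_{Ai}-\lambda_A$. Therefore there are numbers $c_S$ such that
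$$\lambda_{Ai}-\lambda_A-\sum_{S\subseteq U}c_S\lambda_S$$
has zero differential at $g_0$. Since $\lambda_\emptyset=0$, this function is $F_{\delta'}(Q(g))$ for the MCAR direction
$$\delta'=e_{Ai}-e_A-\sum_{S\subseteq U}c_S\,(e_S-e_\emptyset).$$

Apply Lemma 4.1 to $\delta'$ and the tilt $u=1_y\,(1_a-Q(a\mid y))$. Its conditional mean under $Q$ given any $S\subseteq U$ is zero. So
$$0=L_{\delta'}(Q,u)=P(y)\big(P(a\mid y)-Q(a\mid y)\big).$$
This makes a factor in (7) vanish, a contradiction. The last assertion follows from Theorem 3.1. □

## 6 Conclusion

Hill-climbing on the inclusion boundary needs neither complete records nor the composition property. For every distribution and almost every missing-at-random mechanism, its only local maxima in large samples are the inclusion-optimal networks. Under the conditions of Section 4, moves of a single arc also carry Structural EM past the false stationary points of the parameters.

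The results are asymptotic, with the number of variables fixed. They give no bound on the sample size, and the gain of an arc may be very small near an exceptional mechanism. The following questions remain open.

- Does Theorem 4.2 hold for every positive distribution?
- Does Theorem 5.1 hold for unequal numbers of states, or when the values are erased independently at a common generic rate?
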